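# Conditional Conformal Prediction for Full Ranking: Thresholds and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods for full ranking use the relative ranks of $n$ calibration items to bound the absolute ranks of test items in a list of length $N$. Their coverage is an average over the list and can vanish at particular positions. We show that coverage **conditional on the entire predicted ranking** is achievable in finite samples, for every distribution of i.i.d. items. If $n\gg\sqrt N\log N$, our intervals are asymptotically no wider than those of an oracle that knows the distribution, with no smoothness assumption. If $n\ll\sqrt N\log N$, every valid method is nearly uninformative under every distribution. Conditioning only on an item's own position lowers the threshold to $\sqrt N$. For that guarantee we determine the minimax excess relative length at every position $r$. It has order $\min\{1,\sqrt{\log(2+s)}/s\}$, where $s=(n/N)\sqrt{\min(r,N+1-r)}$. Under exchangeability alone, both guarantees force trivial intervals at all sample sizes.

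## 1 Introduction

A ranking model is easier to trust when each predicted rank comes with an interval for the true rank. Transductive Conformal Prediction for Ranking (TCPR; Fermanian et al., 2025) builds such intervals from calibration items whose relative order is known. Distribution-informed Conformal Ranking (DCR; Liao et al., 2026a) aims to shorten them. Its authors also observe that the size of ranking errors varies strongly along the list.

Both methods target marginal coverage, which concerns a randomly chosen test item. A user, however, first sees the predicted ranking and then reads the interval at a particular position. The relevant guarantee is therefore conditional on that ranking. In regression, distribution-free coverage conditional on a continuous prediction forces uninformative intervals (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). One might expect the same here, because each position holds one item and a test position holds no calibration data.

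We show that this expectation is correct for exchangeable items and false for independent ones. Under independence, the joint law of the outcomes in a window of positions changes slowly as the window moves, however irregular the distribution is. This smoothness can be used without any assumption on the model's errors.

Our contributions are the following.

- We construct intervals with finite-sample coverage given the entire predicted ranking. We show that $n\asymp\sqrt N\log N$ separates oracle performance from near-triviality (Theorems 3.3 and 3.4).
- For coverage given an item's own position, we give a method that is minimax rate-optimal at all positions and all calibration fractions (Theorems 3.5 and 3.6).
- We show that no method valid under exchangeability can do either (Proposition 3.1).

## 2 Background

**Full ranking setup.** There are $N=n+m$ items $(X_i,Y_i)$, with $n,m\ge1$. The first $n$ are calibration items, and $j>n$ denotes a fixed test item. A pre-trained model gives each item a real score $A(X_i)$.

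Let $\hat R_i$ and $R_i$ be the ranks of $A(X_i)$ and $Y_i$ among all $N$ items. We call $\hat R_i$ the *position* of item $i$ and write $\hat{\mathbf R}=(\hat R_1,\dots,\hat R_N)$. For $i\le n$, let $R_i^c$ be the rank of $Y_i$ among the calibration items.

**Assumption 2.1.** The pairs $(A(X_i),Y_i)$ are i.i.d. from an unknown law $P$ with continuous marginals.

Continuity can be arranged by random tie-breaking. Applying the two marginal distribution functions gives uniform variables $U_i$ (for the score) and $V_i$ (for the outcome). Let $F(\cdot\mid u)$ be the distribution function of $V$ given $U=u$. Let $(U_{(l)},V_{[l]})$ be the pair at position $l$.

A *method* maps the $N$ scores, the calibration outcomes and independent randomness to a possibly empty interval of integers $\mathcal C_j\subseteq[N]$. Our lower bounds apply to all such methods. Our algorithms use only $\hat{\mathbf R}$ and the relative ranks $R_i^c$.

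**Conditional coverage.** Fix $\alpha\in(0,1)$. A method is *ranking-valid* if, for every $P$,

$$\mathbb P(R_j\in\mathcal C_j\mid\hat{\mathbf R})\ge1-\alpha .$$

It is *position-valid* if, for every $P$ and every $r\in[N]$,

$$\mathbb P(R_j\in\mathcal C_j\mid\hat R_j=r)\ge1-\alpha .$$

The first property implies the second, which implies marginal coverage. Marginal coverage is much weaker. Suppose a model is perfect except that it exchanges the top and bottom $\alpha/4$ of the population. Intervals of length $o(N)$ around the predicted ranks then have marginal coverage, while their coverage inside those two blocks tends to zero.

Our benchmark is an oracle that knows $P$ and $U_j$. Since $R_j/N-V_j\to0$, its central interval for $R_j/N$ is $[q_-(U_j),q_+(U_j)]$, where

$$q_-(u)=\inf\{v:F(v\mid u)\ge\alpha/2\},\qquad q_+(u)=\inf\{v:F(v\mid u)>1-\alpha/2\}.$$

Expected length $(1-\alpha)N$ is trivial. It is attained by returning $[N]$ with probability $1-\alpha$ and the empty set otherwise.

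**From relative to absolute ranks.** We use the envelope idea of TCPR. Let $\hat G_n$ and $\hat G_N$ be the empirical distribution functions of $V_1,\dots,V_n$ and $V_1,\dots,V_N$. An *anchor* is $0$, $1$, or the value $V_i$ of a calibration item. For anchors $V^\pm$ and $\eta>0$, define

$$\mathcal I(V^-,V^+,\eta)=\{l\in[N]:\hat G_n(V^-)-\eta\le l/N\le\hat G_n(V^+)+\eta\}.$$

This interval is computable because $n\hat G_n(V_i)=R_i^c$. Since $R_j=N\hat G_N(V_j)$,

$$V^-\le V_j\le V^+\ \text{ and }\ \|\hat G_n-\hat G_N\|_\infty\le\eta\quad\Longrightarrow\quad R_j\in\mathcal I(V^-,V^+,\eta).\tag{1}$$

## 3 Methodology and theoretical analysis

All proofs are in the appendix.

**Exchangeability is not enough.** We start with the assumption made by TCPR and DCR.

**Proposition 3.1.** Suppose a method is position-valid under every exchangeable law without ties. Then $\mathbb E[|\mathcal C_j|\mid\hat R_j=r]\ge(1-\alpha)N$ for every such law and every $r$.

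**Smoothness along the list.** Call $h_r=\min(r,N+1-r)$ the *depth* of position $r$. A *window* is a set of $b$ consecutive positions. Let $\mu_i$ be the law of $(V_{[i]},\dots,V_{[i+b-1]})$. Write $\Delta\mu_i=\mu_{i+1}-\mu_i$, and let $\|\mu\|=\sup_{|f|\le1}\int f\,d\mu$.

**Proposition 3.2 (Shift smoothness).** Under Assumption 2.1, if positions $i,\dots,i+b-1+d$ all have depth at least $h$, then

$$\|\Delta^d\mu_i\|\le\sqrt{d!}\,(2/h)^{d/2}.$$

The bound does not depend on $P$. With $d=1$, it shows that a window can move by $o(\sqrt h)$ positions with almost no change in law. A test item in a short, randomly placed window therefore has a nearly uniform rank within it.

**Conditioning on the entire ranking.** Given $\hat{\mathbf R}$, the calibration positions are fixed, so they cannot be treated as a random sample of the window. We check instead that they are evenly spread in a Fourier sense. Let $c_l=1$ if position $l$ holds a calibration item, and $c_l=0$ otherwise. Put

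$$p=n/N,\qquad \varepsilon=(\sqrt N\log N/n)^{1/7},\qquad b=\lceil\varepsilon^2\sqrt N\rceil,\qquad \kappa=pb .$$

Call $\hat{\mathbf R}$ *balanced* if, for every window $B$ and every real $\omega$,

$$\Big|\sum_{l\in B}(c_l-p)e^{\mathrm i\omega l}\Big|\le\varepsilon^2\kappa .\tag{2}$$

> **Algorithm 1: Sliding-window Conformal Ranking (SCR)**
>
> 1. Set $r=\hat R_j$, $\eta=\sqrt\varepsilon$, $\gamma=\alpha/2-8\eta$ and $t=\lfloor\gamma\kappa\rfloor$. Return $[N]$ if $t<1$, or $h_r<\varepsilon N$, or $\hat{\mathbf R}$ is not balanced.
> 2. Draw $J$ uniformly from $\{0,\dots,b-1\}$. Let $B$ be the window starting at $r-J$.
> 3. Let $V^-$ and $V^+$ be the $t$-th smallest and $t$-th largest calibration values in $B$.
> 4. Return $\mathcal I(V^-,V^+,\eta)$.

**Theorem 3.3 (Validity and universal efficiency).** Under Assumption 2.1:

(i) SCR is ranking-valid for all $n$ and $m$.

(ii) If $n/(\sqrt N\log N)\to\infty$, then for every $P$ and every $\beta>0$,

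$$\mathbb P\big(\mathcal C_j/N\subseteq[q_-(U_j)-\beta,\ q_+(U_j)+\beta]\big)\to1 .$$

Part (i) also bounds by $\alpha$ the expected false coverage proportion over any subset of test items chosen by looking at $\hat{\mathbf R}$. The next theorem shows that the sample size in (ii) has the right order, including the logarithm.

**Theorem 3.4 (Necessity).** If $n/(\sqrt N\log N)\to0$, then every ranking-valid method satisfies, for every $P$,

$$\liminf\ \mathbb E|\mathcal C_j|/N\ge1-2\alpha .$$

This holds even when the model ranks perfectly.

**Conditioning on the item's own position.** Here the effective sample size is

$$s_r=(n/N)\sqrt{h_r}.$$

To use it fully, we apply Proposition 3.2 with $d\approx\log s_r$. The law of a window is then almost a polynomial in its starting position, so it suffices to balance errors against polynomials. We do this with the dual of quantile regression, following Gibbs et al. (2025).

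For a finite set $L$ of integers, $W\in\mathbb R^L$ and $\tau\in(0,1)$, let $e^\tau(W)$ be the solution of least Euclidean norm of

$$\min_{e\in[0,1]^L}\ \sum_{x\in L}e_xW_x\quad\text{subject to}\quad\sum_{x\in L}(e_x-\tau)x^l=0\quad(0\le l<d).\tag{3}$$

The constant vector $\tau$ is always feasible. Because only ranks are observed, we reserve calibration items $1,\dots,\lfloor n/2\rfloor$ as *reference items* that define a numerical scale.

> **Algorithm 2: Polynomial-balanced Conformal Ranking (PCR)**
>
> 1. Set $r=\hat R_j$, $s=s_r$ and $\gamma=\alpha/2-1/s$. Return $[N]$ if $\gamma\le0$. Set $d=\lceil\log s\rceil$ and $b=\lfloor\sqrt{h_rd}/9\rfloor$. Return $[N]$ if $b<d$.
> 2. Draw $J$ uniformly from $\{0,\dots,b-1\}$ and $\zeta$ uniformly from $(0,1)$. Give position $r-J+x$ the coordinate $x$, for $0\le x<b$.
> 3. Let $M$ be the set of coordinates of reference items. Let $L$ consist of $J$ and the coordinates of the other calibration items. For $x\in L\setminus\{J\}$, let $W_x$ count the items of $M$ whose outcome is below that of $x$.
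> 4. For $\tau\in\{\gamma,1-\gamma\}$, let $t$ be the number of candidate values $W_J\in\{0,\dots,|M|\}$ for which $e_J^\tau(W)>\zeta$. Let $V^\tau$ be the $t$-th smallest value in $M$, with $V^\tau=0$ if $t=0$ and $V^\tau=1$ if $t=|M|+1$.
> 5. Return $\mathcal I(V^\gamma,V^{1-\gamma},\eta)$ with $\eta=\sqrt{2\log(4s)/n}+1/n$.

**Theorem 3.5 (Validity of PCR).** Under Assumption 2.1, PCR is position-valid for all $n$ and $m$. Whenever it passes Step 1, its anchors satisfy, for every $P$,

$$\big|\mathbb P(V_j<V^\tau\mid\hat R_j=r)-\tau\big|\le1/(2s_r).\tag{4}$$

A rate for the length requires some regularity. Put $u_r=r/(N+1)$. Let $\mathcal P_r(K)$ be the set of laws having a version of $F$ for which $F_0=F(\cdot\mid u_r)$ is continuous and:

- $\|F(\cdot\mid u)-F_0\|_\infty\le K|u-u_r|$ for all $u$;
- within distance $1/K$ of $q_\pm(u_r)$, the function $F_0$ is twice differentiable, with $F_0'\ge1/K$ and $|F_0''|\le K$.

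The worst-case excess relative length of a method is

$$\mathcal E_r=\sup_{P\in\mathcal P_r(K)}\Big\{\mathbb E\big[|\mathcal C_j|/N\mid\hat R_j=r\big]-\big(q_+(u_r)-q_-(u_r)\big)\Big\}.$$

Validity is still required for all $P$. Define $\psi(s)=\min\{1,\sqrt{\log(2+s)}/s\}$.

**Theorem 3.6 (Optimal efficiency).**

(i) PCR has $\mathcal E_r\le C\psi(s_r)$ for all $n,m,r$, where $C$ depends only on $\alpha$ and $K$.

(ii) There are $c,K_0,N_0>0$, depending only on $\alpha$, such that every position-valid method has $\mathcal E_r\ge c\,\psi(s_r)$ for all $n,m,r$, provided $K\ge K_0$ and $N\ge N_0$.

(iii) Every position-valid method satisfies, for every $P$,

$$\mathbb E\big[|\mathcal C_j|/N\mid\hat R_j=r\big]\ge1-\alpha-9s_r^{2/3}-3N^{-1/2}.$$

Thus the excess can vanish if and only if $s_r\to\infty$, that is, at depths much larger than $(N/n)^2$. At depth proportional to $N$, the condition is $n\gg\sqrt N$.

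*Table 1. When conditional coverage is informative, at depth proportional to $N$.*

| Conditioning on | Exchangeable items | I.i.d.: nearly trivial | I.i.d.: oracle length |
|---|---|---|---|
| Own position | always trivial | $n\ll\sqrt N$ | $n\gg\sqrt N$, regular $P$ |
| Entire ranking | always trivial | $n\ll\sqrt N\log N$ | $n\gg\sqrt N\log N$, every $P$ |

**Remark 3.7 (Beyond ranking).** Inequality (4) holds with any non-conformity score in place of $Y$ and any scalar feature in place of $A(X)$. Taking $m=1$ gives ordinary prediction sets whose coverage holds conditionally on the empirical rank of that feature.

## 4 Related work

**Uncertainty quantification for rankings.** TCPR and DCR address marginal coverage and the false coverage proportion over the whole test set. Lee and Ren (2026) control errors among pairwise order claims. Liao et al. (2026b) control the false discovery rate of top-$k$ selection. None of these guarantees is conditional on position. Morrison and Simon (2018) propose rank-conditional coverage for parameter estimates and approach it by the bootstrap. The variables $V_{[l]}$ are concomitants of order statistics, whose ranks were studied by David et al. (1977). Bugni et al. (2026) use concomitants to obtain approximate conditional coverage under local regularity conditions.

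**Conditional conformal prediction.** Known relaxations of conditional coverage include random localization (Hore and Barber, 2025), coverage over a specified class of covariate shifts (Gibbs et al., 2025), and coverage given selection (Jin and Ren, 2025). Our random window is a form of localization. Program (3) and its randomization come from Gibbs et al., and its solutions are regression rank scores (Gutenbrunner and Jurečková, 1992). The additional difficulty here is that conditioning on a position induces a shift that depends on the unknown law and narrows as $N$ grows. Vovk (2025) shows that, for marginal prediction, i.i.d.-valid predictors can be converted to conformal ones with little loss. Our results show that this fails for the conditional guarantees studied here.

## 5 Conclusion

For i.i.d. items, rank intervals can be valid given the whole predicted ranking and still approach the conditional oracle. We identified the calibration size this requires and the optimal rate for position-wise coverage.

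The work is theoretical. The constants are not tuned, and SCR as stated becomes informative only at very large sample sizes. We assume that the model scores items individually. We do not settle the critical regime $n\asymp\sqrt N\log N$.

## Appendix A. Standard facts

**(F1) Sorting.** The permutation $\hat{\mathbf R}$ is uniform and independent of the sorted sequence $(U_{(l)},V_{[l]})_l$. Given all $U_i$, the $V_i$ are independent with laws $F(\cdot\mid U_i)$. A sample conditioned on $\hat R_j=r$ is obtained from an unconditioned one by exchanging item $j$ with the item at position $r$. This changes at most one calibration item.

**(F2) Order statistics.** We can write $U_{(l)}=\mathsf S_l/\mathsf S_{N+1}$, where $\mathsf S_l$ are partial sums of independent standard exponentials. With $\sigma=\sqrt{h_r}/N$, we have $\mathbb EU_{(r)}=u_r$ and $\operatorname{Var}U_{(r)}\le\sigma^2$. Also $s_r=n\sigma\le\sqrt{h_r}$ and $\sigma\le N^{-1/2}\le n^{-1/2}\le1/s_r$.

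**(F3) Concentration.** The DKW inequality (Massart, 1990) states that the uniform error of an empirical distribution function from $k$ i.i.d. points exceeds $y$ with probability at most $2e^{-2ky^2}$. Its mean is therefore at most $\sqrt{\pi/(2k)}$. Hoeffding's and Bernstein's inequalities also hold for sampling without replacement (Hoeffding, 1963).

**(F4) Two-constants theorem** (Ransford, 1995). Let $\Phi$ be entire, with $|\Phi|\le a$ on $[-\Omega,\Omega]$ and $|\Phi|\le a'$ on $\{|z|\le\Omega\}$, where $a\le a'$. Then $|\Phi(\mathrm i\omega)|\le a^{1/3}(a')^{2/3}$ for $0\le\omega\le\Omega/2$. Indeed, in the upper half-disc the diameter has harmonic measure $1-\frac4\pi\arctan(\omega/\Omega)\ge\frac13$ at $\mathrm i\omega$.

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

Fix $l\in[N]$. Replace the outcome of the item at position $r$ by a value that gives it true rank $l$, chosen as a symmetric function of the other outcomes. The new sample is exchangeable. On $\{\hat R_j=r\}$, the method's input is unchanged and the new rank of item $j$ is $l$. Validity for the new law gives $\mathbb P(l\in\mathcal C_j\mid\hat R_j=r)\ge1-\alpha$ under the original law. Sum over $l$. ∎

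### B.2 Proof of Proposition 3.2

Let $\Gamma_a$ be the gamma density of shape $a$. By (F2), the scores in the window starting at $i$ are a fixed function of $\mathsf S_i$, of $\mathsf S_{N+1}-\mathsf S_{i+b-1}$, and of $b-1$ independent exponentials. Hence $\mu_i$ is the image of $\Gamma_i\otimes\Gamma_{N+2-i-b}$ under a Markov kernel that does not depend on $i$.

Put $i'=N+2-i-b-d$, so that $i,i'\ge h$. Let $T_1$ and $T_2$ raise the first and second shape by one. Then $\Delta^d\mu_i$ is the image of

$$(T_1-T_2)^d\,\Gamma_i\otimes\Gamma_{i'}=\sum_{l=0}^d(-1)^{d-l}\binom dl\,(T_1-1)^l\Gamma_i\otimes(T_2-1)^{d-l}\Gamma_{i'} .$$

Write $(a)_l=a(a+1)\cdots(a+l-1)$. We have

$$\frac{(T-1)^l\Gamma_a}{\Gamma_a}(y)=\sum_{k=0}^l(-1)^{l-k}\binom lk\frac{y^k}{(a)_k}=(-1)^l\frac{l!}{(a)_l}L_l^{(a-1)}(y).$$

The Laguerre polynomials $L_l^{(a-1)}$ are orthogonal under $\Gamma_a$, with squared norms $(a)_l/l!$. The displayed ratios are thus orthogonal, with squared norms $l!/(a)_l\le l!/a^l$. Markov kernels contract $\|\cdot\|$, so Cauchy–Schwarz gives

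$$\|\Delta^d\mu_i\|^2\le\sum_l\binom dl^2\frac{l!\,(d-l)!}{h^d}=d!\,(2/h)^d.\qquad∎$$

### B.3 Proof of Theorem 3.3

Condition on a balanced $\hat{\mathbf R}$, and assume $t\ge1$ and $h_r\ge\varepsilon N$. In every other case coverage is one. By (F1), the sorted sequence keeps its unconditional law.

Since $\gamma>0$, we have $\sqrt\varepsilon<1/16$. Since $N^{-1/2}\le\varepsilon^7$, we also have $\varepsilon^{-5}\le b\le2\varepsilon^2\sqrt N\le\varepsilon N/4$.

Call a window *deep* if all its positions have depth at least $\varepsilon N/2$. Every window containing $r$ is deep. For a deep window starting at $i$ and $|x|<b$, Proposition 3.2 gives

$$\|\mu_{i+x}-\mu_i\|\le b\sqrt{8/(\varepsilon N)}\le\varepsilon.\tag{5}$$

**Lemma B.1.** For a window $B$, let $D(B)=\kappa^{-1}\sup_v|\sum_{l\in B}(c_l-p)\mathbf 1\{V_{[l]}\le v\}|$. Then $\mathbb ED(B)\le4\varepsilon$ for deep $B$, and $\mathbb E\|\hat G_n-\hat G_N\|_\infty\le8\varepsilon$.

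*Proof.* We combine (5) with a spectral argument of expander-mixing type (Alon and Chung, 1988). Let $B$ start at $i$, and put $a_o=c_{i+o}-p$ for $0\le o<b$. Keep these coefficients fixed and slide the outcomes:

$$Z_x(v)=\sum_{o}a_o\mathbf 1\{V_{[i+x+o]}\le v\},\qquad D_x=\kappa^{-1}\sup_v|Z_x(v)|,\qquad0\le x<b.$$

Then $D_0=D(B)$, and $D_x\le2$ by (2) at $\omega=0$. Parseval's identity and (2) give $\sum_xZ_x(v)^2\le2b\varepsilon^4\kappa^2$ for every $v$.

Sort the $2b-1$ values involved. Take every $\lceil\varepsilon b\rceil$-th value, and the largest, as thresholds. There are at most $3/\varepsilon$ of them. Since $a_o\ge-p$, the function $Z_x$ can decrease by at most $2\varepsilon\kappa$ between consecutive thresholds, or before the first. Hence $\sup_v|Z_x(v)|$ exceeds the maximum over thresholds by at most $2\varepsilon\kappa$. By Cauchy–Schwarz,

$$\frac1b\sum_xD_x\le2\varepsilon+\sqrt{(3/\varepsilon)\,2\varepsilon^4}\le3\varepsilon .$$

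By (5), $|\mathbb ED_x-\mathbb ED_0|\le\varepsilon$. This proves the first claim.

Next, $n(\hat G_n-\hat G_N)(v)=\sum_{l\le N}(c_l-p)\mathbf 1\{V_{[l]}\le v\}$. Partition $[N]$ into windows and a shorter final piece. The deep windows contribute at most $(N/b)\,4\varepsilon\kappa=4\varepsilon n$ to the expected supremum. There are at most $\varepsilon N/b+3\le2\varepsilon N/b$ other pieces. Each contributes at most $2\kappa$, for a further $4\varepsilon n$. ∎

*Part (i).* Suppose $D(B)\le\eta$. Then at most $(\gamma+\eta)b$ items of $B$ have values at most $V^-$, and at most $(\gamma+2\eta)b$ have values at least $V^+$. So $V_j\notin[V^-,V^+]$ forces the rank of $V_j$ within $B$ into a fixed set $\mathcal S$ of size at most $(2\gamma+3\eta)b$. By (5), that rank lies in $\mathcal S$ with probability

$$\frac1b\sum_{x=0}^{b-1}\mu_{r-x}\{\text{coordinate }x\text{ has rank in }\mathcal S\}\le\frac{|\mathcal S|}b+\varepsilon .$$

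By (1), Lemma B.1 and Markov's inequality, miscoverage is at most $2\gamma+3\eta+\varepsilon+4\eta+8\eta\le\alpha$.

*Part (ii).* We now drop the conditioning, and $\varepsilon\to0$. By Bernstein's inequality, for fixed $B$ and $\omega$ the left side of (2) exceeds $\varepsilon^2\kappa/2$ with probability at most $4e^{-c\varepsilon^4\kappa}\le4N^{-c/\varepsilon}$. A union bound over windows and a frequency grid of mesh $N^{-3}$ shows that $\hat{\mathbf R}$ is balanced with probability tending to one. Also $\mathbb P(h_{\hat R_j}<\varepsilon N)\le2\varepsilon$ and $t/\kappa\to\alpha/2$. We may therefore work on the event that SCR passes Step 1.

Fix $v$ and put $g=F(v\mid\cdot)$. Let $\hat F(v)$ be $\kappa^{-1}$ times the number of calibration values in $B$ that are at most $v$. By Lemma B.1 and conditional independence,

$$\hat F(v)=b^{-1}\sum_{l\in B}g(U_{(l)})+o_P(1).$$

We claim that this average differs from $g(U_j)$ by $o(1)$ in $L^1$. The argument is that of Stone (1977). For continuous $g$ the claim holds because the $U$-values in $B$ span a range of mean at most $b/N$. Each position lies in $B$ with probability at most $b/N$. Replacing $g$ by a continuous $\tilde g$ therefore changes each of the two quantities by at most $\int|g-\tilde g|$ in $L^1$, which proves the claim.

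Thus $\hat F(v)-F(v\mid U_j)\to0$ in probability. If $V^-\le v<q_-(U_j)$, then $\hat F(v)\ge t/\kappa$ while $F(v\mid U_j)<\alpha/2$. The law of $F(v\mid U_j)$ is fixed, so this event has vanishing probability. The same holds for $q_+(U_j)<v<V^+$, which gives $\hat F(v)\le1+\varepsilon^2-t/\kappa$ while $F(v\mid U_j)>1-\alpha/2$. Apply this on a finite grid of mesh $\beta/3$, and use $\eta+\|\hat G_n-\mathrm{id}\|_\infty\to0$. ∎

### B.4 Proofs of Theorem 3.4 and Theorem 3.6(iii)

The following lemma adapts the hidden-perturbation argument of Vovk (2012) and Lei and Wasserman (2014).

**Lemma B.2.** Let $\mathcal H$ be an event determined by $\hat{\mathbf R}$. Suppose coverage given $\mathcal H$ is at least $1-\alpha$ for all $P$. For a Borel set $E\subseteq[0,1]$ of measure $|E|$, let $\mathcal M_E$ be the event that $U_j\in E$ and $U_i\notin E$ for all $i\le n$. Then, for every $P$,

$$\mathbb E\big[(1-|\mathcal C_j|/N)\mathbf 1_{\mathcal M_E}\mid\mathcal H\big]\le\alpha+2|E|+3N^{-1/2}.$$

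*Proof.* Whenever $U_i\in E$, replace $V_i$ by an independent uniform $\xi_i$, and $Y_i$ by the corresponding quantile of $Y$. The new sample satisfies Assumption 2.1 and has the same $\hat{\mathbf R}$.

On $\mathcal M_E$, the method's input is unchanged. The new value of $R_j/N$ is within

$$D=\|\hat G_N-\mathrm{id}\|_\infty+N^{-1}\#\{i:U_i\in E\}$$

of $\xi_j$, where $D$ is computed from the original sample. Given that sample and $\mathcal C_j$, the new miscoverage probability on $\mathcal M_E$ is therefore at least $1-|\mathcal C_j|/N-2D$. By (F1) and (F3), $\mathbb E[2D\mid\mathcal H]\le2|E|+3N^{-1/2}$. ∎

*Proof of Theorem 3.6(iii).* Condition on $\hat R_j=r$ and take $E=\{u:|u-u_r|\le s_r^{-1/3}\sigma\}$. By Chebyshev's inequality, $U_j\notin E$ with probability at most $s_r^{2/3}$. The expected number of calibration items in $E$ is at most $nN|E|/(N-1)\le4s_r^{2/3}$. Also $2|E|\le4s_r^{2/3}$. Lemma B.2 gives the claim. ∎

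*Proof of Theorem 3.4.* We construct a periodic set $E$ that often contains the test item and misses all calibration items. Fix $\beta\in(0,1/4)$ and $\rho\ge1$. Put $w=\lceil3\rho\sqrt N\rceil$ and $T=N^{1/8}$. Condition on $\hat R_j=r$ with $h_r\ge N^{2/3}$. All estimates below are uniform in such $r$, and the other positions have total probability $o(1)$.

**Step 1: a frequency.** Let $k$ be the number of calibration items at positions $r+o$ with $|o|\le w$. Since $\mathbb Ek\le2wn/(N-1)$, we have $k=o_P(\log N)$.

Given $k$, draw $y_1,\dots,y_k$ independently and uniformly from $[-\frac12,\frac12]$, and round each $2wy_i$ away from zero. Up to a collision probability of at most $k^2/w$, the results have the law of the calibration offsets.

Let $\mathcal A$ be the arc of points within $\beta$ of $\frac12$ modulo one. For an integer $\omega\ge1$, we have $\mathbb P(\omega y_1\in\mathcal A)=2\beta$. The $l$-th Fourier coefficient of $\mathbf 1_{\mathcal A}$ has modulus at most $1/(\pi|l|)$. Hence, for distinct primes $\omega,\omega'\ge T$,

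$$\mathbb P(\omega y_1\in\mathcal A,\ \omega'y_1\in\mathcal A)\le4\beta^2+\sum_{l\ne0}\frac1{\pi^2l^2\omega\omega'}\le4\beta^2+T^{-2}.$$

Let $\Pi$ count the primes $\omega\in[T,2T]$ with $\omega y_i\in\mathcal A$ for all $i$. For $k=o(\log N)$,

$$\mathbb E\Pi\ge c(2\beta)^kT/\log T\to\infty,\qquad\mathbb E\Pi^2\le\mathbb E\Pi+(\mathbb E\Pi)^2\big(1+(2\beta T)^{-2}\big)^k .$$

So $\mathbb P(\Pi>0)\to1$. Thus, with probability tending to one, $\hat{\mathbf R}$ admits an $\omega\le2T$ such that every calibration offset $|o|\le w$ has $\omega o/(2w)$ within $\beta+T/w$ of $\frac12$ modulo one.

**Step 2: the set $E$.** Condition on such an $\hat{\mathbf R}$, and put $\varphi(u)=\omega Nu/(2w)$ modulo one. Let $\mathcal G$ be the event that

$$|U_{(r)}-u_r|\le\rho/\sqrt N\quad\text{and}\quad\max_{|o|\le w}\big|N(U_{(r+o)}-U_{(r)})-o\big|\le N^{1/3}.$$

By (F1), (F2) and Kolmogorov's maximal inequality, $\mathbb P(\mathcal G^c\mid\hat{\mathbf R})\le\rho^{-2}+o(1)$.

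On $\mathcal G$, for large $N$, any calibration item with $|U_i-u_r|\le\rho/\sqrt N$ has offset at most $w$ in absolute value. Since $TN^{1/3}/w\to0$, its phase $\varphi(U_i)$ is at circular distance more than $\frac12-2\beta$ from $\varphi(U_j)$. Define

$$E_\theta=\{u:|u-u_r|\le\rho/\sqrt N,\ \ \varphi(u)-\theta\in[0,\tfrac12-2\beta]\bmod1\}.$$

On $\mathcal G$, the event $U_j\in E_\theta$ implies $\mathcal M_{E_\theta}$, and it holds for a fraction $\frac12-2\beta$ of $\theta\in[0,1]$. Apply Lemma B.2 for each $\theta$ and average:

$$(\tfrac12-2\beta)\,\mathbb E\big[(1-|\mathcal C_j|/N)\mathbf 1_{\mathcal G}\mid\hat{\mathbf R}\big]\le\alpha+o(1).$$

Average over $\hat{\mathbf R}$. Let $N\to\infty$, then $\rho\to\infty$ and $\beta\to0$. ∎

### B.5 Proof of Theorem 3.5

Condition on $\hat R_j=r$, and suppose PCR passes Step 1.

Let $e,e'$ solve (3) for two candidates $W_J<W_J'$. Adding the two optimality inequalities gives $(W_J'-W_J)(e_J'-e_J)\le0$. So $e_J^\tau$ is nonincreasing in $W_J$.

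Now let $W_J$ be the true number of items of $M$ below item $j$. Then $V_j<V^\tau$ if and only if $W_J<t$, which holds if and only if $e_J^\tau(W)>\zeta$.

By (F1), $(J,M,L)$ is independent of the sorted sequence. For $x\in L_0$, the probability that $(J,M,L)=(x,M_0,L_0)$ depends only on $|M_0|$ and $|L_0|$. Hence $J$ is uniform on $L$ given $(M,L)$. Given $(M,L)$, the vector $e=e^\tau(W)$ is a function of the values in the window, and this function does not involve $J$. Therefore

$$\mathbb P(V_j<V^\tau\mid M,L)-\tau=\frac1{|L|}\sum_{x\in L}\int(e_x-\tau)\,d\mu_{r-x}.\tag{6}$$

Write $\bar\mu_x=\mu_{r-x}$. Newton's forward-difference formula gives

$$\bar\mu_x=\sum_{l<d}\binom xl\Delta^l\bar\mu_0+\sum_{y=0}^{x-d}\binom{x-1-y}{d-1}\Delta^d\bar\mu_y .$$

The first sum is a polynomial in $x$ of degree less than $d$. It contributes zero to (6), by the constraints in (3).

The coefficients in the second sum add up to $\binom xd\le b^d/d!$. Since $d\le s\le\sqrt{h_r}$, we have $b\le h_r/9$, so all positions involved have depth at least $h_r/2$. By Proposition 3.2 and $d!\ge(d/e)^d$, the second sum has norm at most

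$$\frac{(2b/\sqrt{h_r})^d}{\sqrt{d!}}\le\Big(\frac{2\sqrt e}9\Big)^d\le e^{-d}\le\frac1s .$$

It has total mass zero and $0\le e_x\le1$, so (4) follows.

By (F1) and two applications of DKW, $\|\hat G_n-\hat G_N\|_\infty>\eta$ has probability at most $1/s$. By (1), miscoverage is at most $2\gamma+2/s=\alpha$. ∎

### B.6 Proof of Theorem 3.6(i)

Condition on $\hat R_j=r$. Constants depend only on $\alpha$ and $K$. We may assume that $s$ is large, since $\mathcal E_r\le1$. Put $\kappa=nb/N\asymp s\sqrt{\log s}$, so that $d\asymp\log\kappa$ and $d/\kappa\asymp\psi:=\psi(s)$. The main step is to prove

$$\mathbb E\,(F_0(V^\tau)-\tau)^2\le C\psi,\qquad\tau\in\{\gamma,1-\gamma\}.\tag{7}$$

**Step 1: a good event.** Index the window's items by their coordinates. Write $V_x=F^{-1}(\xi_x\mid U_x)$, where the $\xi_x$ are i.i.d. uniform and independent of the scores and of $(J,M,L)$. Let $G$ be the empirical distribution function of $(\xi_x)_{x\in M}$.

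Let $\phi(x)\in\mathbb R^d$ list the first $d$ orthonormal Legendre polynomials on $[0,1]$, evaluated at $x/b$. Then $|\phi(x)|\le d$. By Markov's polynomial inequality, the entries of $b^{-1}\sum_{x<b}\phi(x)\phi(x)^\top-\mathrm{Id}$ are $O(d^3/b)$. Put $k=|L|$ and

$$\Sigma=\frac1k\sum_{x\in L}\phi(x)\phi(x)^\top,\qquad S(a)=\frac1k\sum_{x\in L}\phi(x)\big(\mathbf 1\{\xi_x\le\tau+a^\top\phi(x)\}-\tau\big),\qquad S=S(0).$$

Set $\lambda=\kappa^{-0.45}$ and $\nu=\kappa^{-0.7}$. Fix a $1/\kappa$-net of the ball $\{|a|\le\lambda/d\}$ with at most $(3\kappa)^d$ points. With probability $1-O(1/\kappa)$, all of the following hold.

- **(E1)** $k,|M|\in[\kappa/4,\kappa]$, $\|\Sigma-\mathrm{Id}\|\le\kappa^{-1/4}$, and $K|U_x-u_r|\le\nu$ throughout the window.
- **(E2)** $|G(\tau+y)-G(\tau)-y|\le\nu$ for all $|y|\le2\lambda$.
- **(E3)** $|S|\le\lambda/(2d)$.
- **(E4)** At each net point $a$, we have $|S(a)-S-\Sigma a|\le d\nu$, and at most $24k\nu$ indices $x\in L$ satisfy $|\xi_x-\tau-a^\top\phi(x)|\le6\nu$.

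For (E1), the sizes are hypergeometric up to an additive one, and $L$ is a uniform subset given $k$. Its last statement is a binomial tail bound, using $\nu/\sigma\ge\kappa^{1/4}$ and $b/N\le\sigma\sqrt d$. Statement (E3) follows from Hoeffding's inequality.

For the increments in (E2) and (E4), each scalar summand is at most $d$ in size and has variance $O(d^2\lambda)$. Bernstein's inequality gives failure probability $2\exp(-c\kappa\nu^2/(d^2\lambda))=2\exp(-c\kappa^{0.05}/d^2)$. This survives a union bound over the net, and over a grid of mesh $\nu/4$ for (E2). Each count in (E4) has mean at most $12k\nu$ and fails with probability at most $e^{-c\kappa\nu}$.

**Step 2: linearization.** Work on this event. By (E1) and the continuity of $F_0$, we have $|F_0(V_x)-\xi_x|\le\nu$. Hence $G(\xi_x-3\nu)\le W_x/|M|\le G(\xi_x+2\nu)$ for $x\ne J$.

Put $w_x=W_x/|M|-G(\tau)$. By (E2), for $x\ne J$ and $|y|\le\lambda$,

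$$\xi_x\le\tau+y-5\nu\ \Rightarrow\ w_x<y,\qquad\xi_x\ge\tau+y+5\nu\ \Rightarrow\ w_x>y.\tag{8}$$

Fix any candidate $W_J$. Replacing $W$ by $w$ does not change the solutions of (3). The dual program minimizes

$$\mathcal L(a)=k^{-1}\sum_{x\in L}\rho_\tau(w_x-a^\top\phi(x)),\qquad\rho_\tau(y)=y(\tau-\mathbf 1\{y<0\}).$$

For a minimizer $\hat a$, complementary slackness gives $e_J^\tau=1$ if $w_J<\hat a^\top\phi(J)$, and $e_J^\tau=0$ if $w_J>\hat a^\top\phi(J)$.

A subgradient of $\mathcal L$ at $a$ has the form $k^{-1}\sum_x(\bar e_x-\tau)\phi(x)$. Here $\bar e_x\in[0,1]$ equals $\mathbf 1\{w_x<a^\top\phi(x)\}$ unless the two sides are equal. Let $|a|\le\lambda/d$, and let $a'$ be a nearest net point. By (8) and (E4), $\bar e_x=\mathbf 1\{\xi_x\le\tau+a'^\top\phi(x)\}$ for all but $24k\nu+1$ indices. So every subgradient at $a$ equals $S+a+O(d\nu)$.

On the sphere $|a|=\lambda/d$, such vectors have positive inner product with $a$, by (E3). By convexity, $\hat a$ lies inside the ball. Therefore $|\hat a+S|\le Cd\nu$.

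Put $y_J=-S^\top\phi(J)$, so $|y_J|\le\lambda/2$. For every candidate we have shown $\hat a^\top\phi(J)=y_J+O(d^2\nu)$. Thus $t/|M|=G(\tau)+y_J+O(d^2\nu)$. By (E2), the $t$-th smallest $\xi_x$ in $M$ equals $\tau+y_J+O(d^2\nu)$. So does $F_0(V^\tau)$.

Given $(J,M,L)$, the mean of $y_J^2$ is $\tau(1-\tau)\phi(J)^\top\Sigma\phi(J)/k$. Under (E1) this is at most $C|\phi(J)|^2/\kappa$. Since $J$ is uniform, $\mathbb E|\phi(J)|^2\le2d$. The remainder and the failure event contribute $O(1/\kappa)$. This proves (7).

**Step 3: the length.** Let $q$ be $q_-(u_r)$ for $\tau=\gamma$ and $q_+(u_r)$ for $\tau=1-\gamma$, so that $|F_0(q)-\tau|=1/s$. For all $v\in[0,1]$,

$$\Big|v-q-\frac{F_0(v)-F_0(q)}{F_0'(q)}\Big|\le C\,(F_0(v)-F_0(q))^2 .$$

Within $1/K$ of $q$ this is Taylor's theorem. Elsewhere it holds because $|F_0(v)-F_0(q)|\ge K^{-2}$.

Given the scores, $V^\tau$ is independent of $V_j$. So (4) gives $|\mathbb EF_0(V^\tau)-\tau|\le1/(2s)+K\sigma$. Together with (7), this yields $|\mathbb EV^\tau-q|\le C\psi$. Inequality (7) also gives $\mathbb P(V^\gamma>V^{1-\gamma})\le C\psi$. Finally,

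$$|\mathcal C_j|/N\le(V^{1-\gamma}-V^\gamma)_++2\|\hat G_n-\mathrm{id}\|_\infty+2\eta+1/N.$$

The last three terms have mean $O(\psi)$ because $n\ge s^2$. ∎

### B.7 Proof of Theorem 3.6(ii)

We show that validity forces a method to respond to about $\sqrt{\log s}$ nearly orthogonal perturbations of $P$. Each response adds variance of order $1/s$, and variance costs length.

Write $s=s_r$, $h=h_r$ and $\psi=\psi(s)$. By reflecting the scores, assume $h=r$. Constants depend only on $\alpha$. All probabilities are conditional on $\hat R_j=r$. This event has probability $1/N$ under every law, so conditioning does not change likelihood ratios.

**Step 1: the base law.** In this proof, $(U,V)$ denotes the raw score and outcome under all laws. Let $P_0$ have density

$$1-\tfrac12\cos(2\pi(u-u_r))\cos(2\pi v)\quad\text{on }[0,1]^2.$$

Its marginals are uniform. From now on $F$, $F_0$, $\mathbb E$ and the norms $\|\cdot\|_2,\|\cdot\|_4$ refer to $P_0$.

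The density of $F_0$ is $f_0(v)=1-\frac12\cos2\pi v$. The oracle interval is $I^*=[q_-,q_+]=\{f_0\ge f^*\}$, where $f^*=f_0(q_\pm)$. Moreover, $|f_0(v)-f^*|\ge c\min_\pm|v-q_\pm|$.

Let $I=((\min\mathcal C_j-1)/N,\ \max\mathcal C_j/N]$, empty if $\mathcal C_j$ is empty. Put $H=F_0(I)-(1-\alpha)$ and $\delta=|I\triangle I^*|$. Then $|H|\le2\delta$ and

$$|I|-|I^*|-H/f^*=\int_{I\triangle I^*}|f_0-f^*|/f^*\ \ge\ c\,\delta^2.\tag{9}$$

**Step 2: what validity implies.** Let $\mathcal W=\{u:|u-u_r|\le\pi\sigma\}$ and $\chi(u,v)=\mathbf 1\{v\in I^*\}-F(I^*\mid u)$. Take $g$ supported in $\mathcal W$ with $|g|\le\frac12$, and $|z|\le\sqrt h$. Let $Q_{z,g}$ have density relative to $P_0$ proportional to

$$e^{z\mathbf 1\{u\le u_r\}/\sqrt h}\,\big(1+g(u)\chi(u,v)\big).$$

The first factor moves $U_{(r)}$. The second changes the outcome law near $u_r$. Define

$$Z=\frac{\#\{i:U_i\le u_r\}-Nu_r}{\sqrt h},\qquad\Lambda_z=\frac{e^{zZ}}{\mathbb Ee^{zZ}},\qquad L_g=\prod_{i\le n}\big(1+g(U_i)\chi(U_i,V_i)\big).$$

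The likelihood ratio of the method's input is $\Lambda_zL_g$.

If $R_j\in\mathcal C_j$, then $V_j$ is within $D=1/N+\sup_v|N^{-1}\sum_{i\ne j}\mathbf 1\{V_i\le v\}-v|$ of $I$. Under $Q=Q_{z,g}$, the density of $V_j$ given everything else is at most $3$. By DKW and $\|Q-P_0\|\le C(1+|z|)\sigma$, the $Q$-mean of $D$ is at most $C(1+|z|)N^{-1/2}$. Validity therefore gives

$$Q(V_j\in I)\ge1-\alpha-C(1+|z|)N^{-1/2}.$$

Given the input and $I$, the $Q$-probability that $V_j\in I$ is

$$F(I\mid U_j)+g(U_j)\big[F(I\cap I^*\mid U_j)-F(I\mid U_j)F(I^*\mid U_j)\big].$$

This equals $1-\alpha+H+\alpha(1-\alpha)g(U_j)+O(\|g\|_\infty\delta+|U_j-u_r|)$. Since $L_g$ has mean one given the scores, Cauchy–Schwarz gives

$$\mathbb E[\Lambda_zL_gH]+\alpha(1-\alpha)\mathbb E[\Lambda_zg(U_j)]\ge-C\|\Lambda_zL_g\|_2\Big(\frac{1+|z|}{\sqrt N}+\|g\|_\infty\|\delta\|_2\Big).\tag{10}$$

Take $z=0$ and $g=0$, and use (9). Since $P_0\in\mathcal P_r(K_0)$ for a suitable $K_0$,

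$$\mathcal E_r\ge c\|\delta\|_2^2-CN^{-1/2}.\tag{11}$$

Let $n_{\mathcal W}$ count the calibration scores in $\mathcal W$. By (F1), it is stochastically at most one plus a binomial variable of mean at most $2\pi s$. By Chebyshev's inequality, $\mathbb P(U_j\in\mathcal W)\ge1-\pi^{-2}$.

**Step 3: bounded $s$.** Suppose $s\le s_0$ for a constant $s_0$. Take $z=0$ and $g=-\frac12\mathbf 1_{\mathcal W}$. Then $\|L_g\|_2^2\le\mathbb E(5/4)^{n_{\mathcal W}}$ is bounded, and (10) gives $\|\delta\|_2\ge c(s_0)-CN^{-1/2}$. By (11), $\mathcal E_r$ is bounded below by a positive constant for large $N$.

It remains to treat sufficiently large $s$. We may assume $\mathcal E_r\le\psi$. Then (11) gives $\|\delta\|_2^2\le C\psi$.

**Step 4: the linear response.** Let $|z|\le\Omega:=\sqrt{\log s}/12$.

The marginal distribution functions $F_1,F_2$ of $Q_{z,0}$ are within $C|z|\sigma$ of the identity. Their densities lie in $[\frac12,2]$, and $F_2''$ is bounded. After both margins are made uniform, the conditional distribution function is $F(F_2^{-1}(v)\mid F_1^{-1}(u))$. So $Q_{z,0}\in\mathcal P_r(K_0)$ for a suitable $K_0$, and its oracle length is $|I^*|+O(|z|\sigma)$. By (9),

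$$\mathbb E[\Lambda_zH]\le f^*(\mathcal E_r+C|z|\sigma)\le C\psi.\tag{12}$$

Now let $|g|\le1$, with support in $\mathcal W$, and let $a=\pm s^{-3/4}$. Expand

$$L_{ag}=1+aS_g+\varrho,\qquad S_g=\sum_{i\le n}g(U_i)\chi(U_i,V_i).$$

Given the scores, the terms of the product are orthogonal. So $\varrho^2$ has conditional mean at most $a^4n_{\mathcal W}^2e^{a^2n_{\mathcal W}}$, and $L_{ag}^2$ has conditional mean at most $e^{a^2n_{\mathcal W}}$.

The binomial moment generating function gives $1\le\mathbb Ee^{yZ}\le e^{y^2}$ for real $|y|\le\sqrt h$. Hence $\|\Lambda_z\|_4\le e^{4z^2}$, and Cauchy–Schwarz gives

$$\|\Lambda_z\varrho\|_2\le Ce^{4z^2}s^{-1/2},\qquad\|\Lambda_zL_{ag}\|_2\le Ce^{4z^2}.$$

Put $\Xi_g=S_gH+\alpha(1-\alpha)g(U_j)$. Apply (10) to $ag$ and use (12). This gives $a\,\mathbb E[\Lambda_z\Xi_g]\ge-Ce^{5z^2}\psi$ for both signs of $a$. The entire function $\Phi_g(z)=\mathbb E[e^{zZ}\Xi_g]$ therefore satisfies

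$$|\Phi_g(z)|\le Ce^{6\Omega^2}s^{3/4}\psi\le Cs^{1/24-1/5}\qquad\text{on }[-\Omega,\Omega].$$

For complex $|z|\le\Omega$, Cauchy–Schwarz gives $|\Phi_g(z)|\le Ce^{4\Omega^2}\sqrt{s\psi}\le Cs^{1/24}$. By (F4),

$$|\Phi_g(\mathrm i\omega)|\le Cs^{1/24-1/15}=Cs^{-1/40},\qquad0\le\omega\le\Omega/2.\tag{13}$$

By linearity, this also holds for complex-valued $g$.

**Step 5: many frequencies.** For $\omega=1,\dots,\lfloor\Omega/2\rfloor$, take

$$g_\omega(u)=e^{\mathrm i\omega(u-u_r)/\sigma}\mathbf 1_{\mathcal W}(u).$$

The number of scores in $\mathcal W$ is binomial with mean $2\pi\sqrt h$. By DKW applied within $\mathcal W$, uniformly over $|y|\le\pi$,

$$\#\{i:U_i\le u_r+y\sigma\}=Nu_r+\sqrt h\,(Z+y)+O_P(h^{1/4}).$$

At $y=(U_j-u_r)/\sigma$ the count is $r=Nu_r+O(1)$. So on $\{U_j\in\mathcal W\}$ we have $Z+(U_j-u_r)/\sigma=O_P(h^{-1/4})$. Since $h\ge s^2$,

$$\mathbb E[e^{\mathrm i\omega Z}g_\omega(U_j)]=\mathbb P(U_j\in\mathcal W)+o(1)$$

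as $s\to\infty$, uniformly in $\omega$. With (13), this yields

$$\big|\mathbb E[H\,e^{\mathrm i\omega Z}S_{g_\omega}]\big|\ge\alpha(1-\alpha)/2\qquad\text{for every such }\omega.$$

Choose constants $\theta_\omega$ of modulus one that rotate these expectations onto the positive real axis. Put $\Psi=\sum_\omega\theta_\omega e^{\mathrm i\omega Z}S_{g_\omega}$, so that $\mathbb E[H\Psi]\ge c\,\Omega$. Conditioning on the scores gives

$$\mathbb E|\Psi|^2\le\sum_{\omega,\omega'}\mathbb E\Big|\sum_{i\le n}g_\omega(U_i)\overline{g_{\omega'}(U_i)}\Big|.$$

The $g_\omega$ are orthogonal under the uniform law. By (F1), each diagonal term is at most $2\pi s+1$, and each other term is at most $\sqrt{2\pi s}+2$. Hence $\mathbb E|\Psi|^2\le C\Omega s$.

Cauchy–Schwarz now gives $\|H\|_2^2\ge c\,\Omega/s$, and so $\|\delta\|_2^2\ge c\sqrt{\log s}/s$. Since $N^{-1/2}\le1/s$, inequality (11) gives $\mathcal E_r\ge c\,\psi$ for all $s$ above a constant $s_0$. Step 3 covers the remaining values. ∎
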